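# The Critical Step-Size of Temporal Difference Learning with Experience Replay

Claude

*Autonomous unpublished manuscript*

**Abstract.** For tabular temporal-difference (TD) learning with experience replay, Lim and Lee (2024) showed that any step-size $\alpha\in(0,1)$ can be used, because a large replay buffer and mini-batch make the error small. With independent mini-batches, the admissible range can be as large as the number of states, and one might expect a large buffer to inherit it. We prove that it does not, and we determine the exact range for every noisy Markov decision process. There is a critical step-size, given by an entropy formula. Below it, the error floor vanishes as the buffer and mini-batch grow. Above it, the mean squared error grows exponentially for every large buffer and every mini-batch size. Above a second exact threshold, the averaged iterate diverges almost surely. Up to universal constants, both thresholds equal a return-time parameter of the chain. This parameter is constant on a grid, and only logarithmic in the number of states even when successive states are independent.

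## 1 Introduction

TD-learning (Sutton, 1988) is commonly run with experience replay (Lin, 1992; Mnih et al., 2015). The last $N$ transitions are stored, and each update averages over $L$ of them, drawn at random. When $N$ is large, these draws are usually regarded as independent samples from the stationary distribution.

Lim and Lee (2024) analyzed this algorithm in the tabular on-policy setting. For every $\alpha\in(0,1)$, they bound the root mean squared error by a transient of order $(1-\alpha(1-\gamma)\mu_{\min})^k$ plus a floor of order $L^{-1/4}+N^{-1/4}$. Accuracy can therefore be bought with $L$ and $N$, and speed with $\alpha$.

The restriction $\alpha<1$ looks removable. On $n$ equally likely states, a given state makes up about a fraction $1/n$ of a mini-batch, so its effective step-size is $\alpha/n$. Large independent mini-batches do allow $\alpha=n$, which shortens the transient by a factor of $n$.

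This paper determines how much of that gain is available with replay.

1. We find the exact critical step-size $\alpha_2$ for the mean squared error, and the exact critical step-size $\alpha_1$ for almost sure convergence of the averaged iterate (Theorems 3.3 and 3.4).
2. We prove $g/4<\alpha_2\le\alpha_1\le1000g$, where $g$ measures how hard it is for the chain to return quickly to a state (Theorem 3.5). Independent uniform states have $g=\Theta(\log n)$.
3. On a two-dimensional grid of any size, every $\alpha>9$ is unstable for all $N$ and $L$ (Theorem 3.7). The range of Lim and Lee is thus optimal there up to a constant.
4. For importance-weighted off-policy learning, no step-size in $(0,1)$ is safe on all problems (Corollary 3.8).

The reason is that an atypical buffer persists. Reaching one has probability exponentially small in $N$, but this cost is paid only once. The cost per step of keeping the buffer atypical does not depend on $N$, and it can be smaller than the resulting growth of the error.

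### 1.1 Related works

**Experience replay.** The closest work is Lim and Lee (2024), whose algorithm we study unchanged. Their proof uses a deterministic bound on the iterates, which is unavailable for large $\alpha$. Di-Castro et al. (2022) study how a buffer reduces correlations, and Nakul et al. (2026) design a replay schedule that emulates independent sampling. These works give sufficient conditions for convergence.

**Step-sizes and mini-batches.** For least squares with independent data, the admissible step-size grows linearly with the mini-batch size until it approaches the deterministic limit (Jain et al., 2018; Ma et al., 2018). For linear TD-learning with independent samples, Kobeissi and Berthier (2026) find the sharp worst-case range $\alpha<2/(1+\gamma)$, and a linear scaling of the range in which their robust bound holds. Large buffers are one of their motivations for assuming independence. Our results show that the two sampling models can have very different stability ranges.

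**Moment stability.** Srikant and Ying (2019) observed that high moments of linear stochastic approximation can be infinite. Durmus et al. (2021) give step-sizes small enough for moment stability under Markovian noise. Hu and Syed (2019) give an exact mean-square criterion, which here would involve a matrix indexed by all possible buffers. Gürbüzbalaban et al. (2021) find heavy tails in SGD that become lighter as the mini-batch grows, and Li and Wu (2026) show that temporal persistence can destroy stationary moments. To our knowledge, the threshold for a sliding buffer has not been determined before.

**Techniques.** We use the Donsker–Varadhan entropy and the method of types (Dembo and Zeitouni, 1998), the freezing argument for slowly varying systems (Desoer, 1970), and the splitting of dependent sums of Hoeffding (1963). The proof of Theorem 3.5 borrows the extraction of a kernel from work on the sunflower lemma (Erdős and Rado, 1960; Alweiss et al., 2021).

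## 2 Preliminaries

### 2.1 Markov chain

Let $P$ be an irreducible and aperiodic transition matrix on $\mathcal S=\{1,\dots,n\}$, with $n\ge2$. Its stationary distribution $\mu$ has smallest and largest entries $\mu_{\min}$ and $\mu_{\max}$. We write $t^{\rm mix}$ for the mixing time at total variation distance $1/4$. For a trajectory $(S_t)$, let $\tau_s=\min\{t\ge1:S_t=s\}$. The symbols $\mathbb P_s$ and $\mathbb E_s$ refer to the chain started at $s$.

### 2.2 Markov decision process

The chain is induced by a policy $\pi$ in a finite Markov decision process (MDP) with kernel $\mathcal P$, reward $r$ and discount factor $\gamma\in(0,1)$. Let $\mathcal O$ be the set of transitions $o=(s,a,s')$ with $K(o):=\pi(a|s)\mathcal P(s,a,s')>0$.

Let $\mathcal D$ be the set of distributions on $\mathcal O$, and write $\nu(s)=\sum_{a,s'}\nu(s,a,s')$. We call $\nu$ *balanced* if $s$ and $s'$ have the same law under $\nu$. The balanced distributions form a compact convex set $\mathcal D_b$, which contains $\nu^\pi(o)=\mu(s)K(o)$. Define

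$$J(\nu)=\sum_{o}\nu(o)\log\frac{\nu(o)}{\nu(s)K(o)}.$$

This function is nonnegative, continuous and convex on $\mathcal D$. Its only zero in $\mathcal D_b$ is $\nu^\pi$. Jensen's inequality, applied at each state, gives for every $\psi:\mathcal O\to\mathbb R$

$$\sum_o\nu(o)\psi(o)\le J(\nu)+\max_s\log\sum_{a,s'}K(s,a,s')e^{\psi(s,a,s')}.\tag{1}$$

### 2.3 Temporal difference learning

For $o=(s,a,s')$, let

$$H(o)=e_s(e_s-\gamma e_{s'})^\top,\qquad \delta(o,V)=r(o)e_s-H(o)V.$$

The value function $V^\pi$ is the unique solution of $\sum_o\nu^\pi(o)\delta(o,V)=0$. Throughout, we exclude noiseless problems.

**Assumption 2.1.** $\sigma^2:=\sum_o\nu^\pi(o)\|\delta(o,V^\pi)\|^2>0$.

## 3 Main results

### 3.1 TD-learning with experience replay

The transitions $O_{-N},O_{-N+1},\dots$ come from one trajectory with an arbitrary initial distribution. At step $k\ge0$, the buffer is $(O_{k-N+1},\dots,O_k)$. The mini-batch consists of $L$ independent uniform draws from it. Let $\nu_k$ and $\hat\nu_k$ be the empirical distributions of the buffer and the mini-batch. From a deterministic $V_0$, the algorithm performs

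$$V_{k+1}=V_k+\alpha\sum_o\hat\nu_k(o)\,\delta(o,V_k).\tag{2}$$

This is Algorithm 1 of Lim and Lee (2024), with any $\alpha>0$ allowed. The averaged iterate is $\bar V_T=\frac1T\sum_{k<T}V_k$.

### 3.2 Analysis framework

For $\nu\in\mathcal D$, put $H_\nu=\sum_o\nu(o)H(o)$ and $A_\nu=I-\alpha H_\nu$. The matrix $A:=A_{\nu^\pi}$ is the system matrix of Lim and Lee. With $\rho$ denoting the spectral radius, define for $p>0$

$$\lambda_p(\alpha)=\max_{\nu\in\mathcal D_b}\ \rho(A_\nu)\,e^{-J(\nu)/p}.\tag{3}$$

Here $\rho(A_\nu)$ is the growth per step while the buffer resembles $\nu$, and $e^{-J(\nu)}$ is the probability per step that it continues to do so. Also let $\alpha_0=\sup\{\alpha:\rho(A)<1\}$ be the threshold of the mean dynamics.

**Lemma 3.1.** *For each $p>0$ there is $\alpha_p\in(1,\alpha_0]$ such that $\lambda_p<1$ on $(0,\alpha_p)$, $\lambda_p(\alpha_p)=1$, and $\lambda_p>1$ on $(\alpha_p,\infty)$. It is nonincreasing in $p$ and tends to $\alpha_0$ as $p\downarrow0$. Moreover, $\alpha_0\ge1/\mu_{\max}$.*

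The proof is in Appendix A.3. From now on, $C,c,N_0,L_0$ denote positive constants. They may depend on the MDP, on $\alpha$, and on parameters such as $p$ and $\lambda$, but not on $N$, $L$, time or $V_0$.

### 3.3 Bounds on matrix products

Errors are propagated by $\Phi_{j,k}=A_{\hat\nu_{k-1}}\cdots A_{\hat\nu_j}$, with $\Phi_{k,k}=I$.

**Lemma 3.2.** *Let $p>0$ and $\lambda>\lambda_p(\alpha)$. For $N\ge N_0$, $L\ge L_0$ and $0\le j\le k$,*

$$\|\Phi_{j,k}\|_{L^p}\le C\lambda^{k-j}.$$

The proof is in Appendix A.4. The prefactor does not grow with $N$, although an atypical buffer lasts for order $N$ steps.

### 3.4 Final iterate convergence and divergence

**Theorem 3.3.**

1) *Let $p>0$ and $\alpha<\alpha_p$. Then $\rho(A)<1$, and for $N\ge N_0$, $L\ge L_0$ and $k\ge0$,*

$$\big\|V_k-V^\pi-A^k(V_0-V^\pi)\big\|_{L^p}\le C\big(1+\|V_0-V^\pi\|\big)\Big(\frac1{\sqrt L}+\frac1{\sqrt N}\Big).$$

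2) *Let $p\ge1$, $\alpha>\alpha_p$ and $1<\lambda<\lambda_p(\alpha)$. For $N\ge N_0$, every $L\ge1$, every $V_0$ and $k\ge2N$,*

$$\|V_k-V^\pi\|_{L^p}\ge e^{-C(N+L)}\lambda^k.$$

3) *For all $\alpha,N,L$ and $V_0$, we have $\limsup_k\|V_k-V^\pi\|_{L^2}\ge\alpha\sigma/(N+2\alpha)$.*

The proof is in Appendix A.5. The third part covers the finitely many buffer sizes left out of the second. Together, the three parts give

$$\inf_{N,L}\ \limsup_{k\to\infty}\ \mathbb E\|V_k-V^\pi\|^2\quad\begin{cases}=0,&\alpha<\alpha_2,\\ >0,&\alpha>\alpha_2.\end{cases}$$

Thus $\alpha_2$ is exactly where the buffer and mini-batch lose control of the error. Beyond it, the blow-up appears after $O(N+L)$ steps. By Lemma 3.2, the growth factor $\lambda_p(\alpha)$ is exact in the limit $N,L\to\infty$.

If the mini-batches are instead drawn independently from $\nu^\pi$, the proof of the first part applies with $\nu_k\equiv\nu^\pi$ and with $\rho(A)$ in place of $\lambda_p$. Independent sampling therefore has threshold $\alpha_0$ for every moment.

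### 3.5 Averaged iterate convergence and divergence

Since

$$V_k-V^\pi=(k+1)(\bar V_{k+1}-V^\pi)-k(\bar V_k-V^\pi),\tag{4}$$

Theorem 3.3 shows that $\alpha_2$ is also the mean-square threshold of the averaged iterate. Its almost sure behavior is governed by $\alpha_1$.

**Theorem 3.4.**

1) *If $\alpha<\alpha_1$, $N\ge N_0$ and $L\ge L_0$, then $\bar V_T$ converges almost surely to a deterministic vector within $C(L^{-1/2}+N^{-1/2})$ of $V^\pi$.*

2) *If $\alpha>\alpha_1$, $N\ge N_0$ and $L\ge1$, then there is $\kappa>0$, depending on $N$ and $L$, such that for every $V_0$,*

$$\limsup_{T\to\infty}T^{-\kappa}\|\bar V_T-V^\pi\|>0\quad\text{almost surely}.$$

The proof is in Appendix A.6. For $\alpha_1<\alpha<\alpha_0$, the first part of Theorem 3.3 still holds with a small $p$. In that range, with $N$ and $L$ large, the final iterate is accurate with high probability at each late time, while its average diverges with probability one.

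### 3.6 Size of the critical step-size

Formula (3) optimizes the spectral radius of nonsymmetric matrices. Its order can nevertheless be read from return times. Define $g=\min\{g_{\rm ret},g_{\rm loop}\}$, where

$$g_{\rm ret}=\min_s\log\frac1{\mathbb E_s[e^{-\tau_s}1\{\tau_s\ge2\}]},\qquad g_{\rm loop}=\min_s\frac{1+\log(1/P(s,s))}{1-\gamma},$$

and $g_{\rm loop}=\infty$ if there are no self-loops. The quantity $g_{\rm ret}$ is a probabilistic girth: it charges a return both for its length and for its improbability.

**Theorem 3.5.** *For every MDP and every $\gamma\in(0,1)$,*

$$g/4<\alpha_2\le\alpha_1\le1000\,g.$$

**Corollary 3.6.** *If $\mu_{\max}\le1/2$, then $g\le11\,t^{\rm mix}+2\log(1/\mu_{\min})$.*

The proofs are in Appendices A.7 and A.8. Fast mixing therefore forces a small critical step-size, because it makes quick returns possible.

When the chain can step back and forth, there is an explicit bound that holds for every buffer size.

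**Theorem 3.7.** *Suppose that $S_{-N}\sim\mu$ and that $q=P(x,y)P(y,x)>0$ for some $x\ne y$. Let*

$$\alpha>\max\{1+q^{-1/2},\ 3+3q^{-1/4}\}.$$

*Then for all $N,L\ge1$ and Lebesgue-almost every $V_0$, we have $\sup_k\mathbb E\|V_k-V^\pi\|^2=\infty$.*

The proof is in Appendix A.9. For simple random walk on a two-dimensional torus of odd side, $q=1/16$ and the condition is $\alpha>9$.

### 3.7 Comparative analysis

The table lists the step-sizes for which the mean squared error can be made arbitrarily small.

| Chain on $n$ states | Lim and Lee (2024) | Threshold with replay, $\alpha_2$ | Threshold with independent mini-batches, $\alpha_0$ |
|---|---|---|---|
| Any | $\alpha<1$ | $\Theta(g)$ | $\ge1/\mu_{\max}$ |
| Uniform $\mu$ | $\alpha<1$ | $O(t^{\rm mix}+\log n)$ | $\ge n$ |
| $P(s,s')=1/n$ | $\alpha<1$ | $\Theta(\log n)$ | $2n$ |
| Two-dimensional torus | $\alpha<1$ | between $1$ and $9$ | $\ge n$ |

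In the third row, $\tau_s$ is geometric, so $\mathbb E_s[e^{-\tau_s}1\{\tau_s\ge2\}]=\Theta(1/n)$. The eigenvalues of $H_{\nu^\pi}$ there are $1/n$ and $(1-\gamma)/n$.

These results also determine how far the contraction rate of Lim and Lee can be improved when $\mu$ is uniform. Suppose that a bound

$$\|V_k-V^\pi\|_{L^2}\le C\lambda^k\|V_0-V^\pi\|+o(1)$$

holds with $\lambda<1$, uniformly in $k$, as $N,L\to\infty$. Theorem 3.3 forces $\alpha\le\alpha_2$. For fixed $k$, the error tends to $A^k(V_0-V^\pi)$, and $A\mathbf 1=(1-\alpha(1-\gamma)/n)\mathbf 1$. Hence $1-\lambda\le1000g(1-\gamma)/n$. Conversely, $\alpha=g/4$ attains $1-\lambda=g(1-\gamma)/(4n)$, by Step 1 of Appendix A.7. The best possible speed-up is therefore $\Theta(g)$.

Lim and Lee name off-policy learning as a direction for future work. With importance weighting, each $\delta(o,V)$ in (2) is multiplied by the ratio of the target and behavior probabilities of its action. The instability then enters their range of step-sizes.

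**Corollary 3.8.** *For every $\alpha,\gamma\in(0,1)$ there is a one-state importance-weighted problem with $A=1-\alpha(1-\gamma)$ and the following property. For all large $N$ and all $L$, the mean squared error grows exponentially and $\bar V_T$ is almost surely unbounded.*

The proof is in Appendix A.10.

## 4 Conclusion

We determined the step-sizes for which a large buffer and mini-batch control the error of tabular TD-learning. The limit is set by quick returns of the chain, and it can be smaller than the limit for independent data by a factor of order $n$.

Our results concern the unprojected algorithm. The divergence is triggered by rare buffers, so a single run may take very long to display it. The constants in Theorems 3.3 and 3.4 are not explicit, and the boundary cases $\alpha=\alpha_p$ remain open.

## A Appendix

### A.1 Notations

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The vector $e_s$ is the $s$-th basis vector. The $\sigma$-field $\mathcal F_t$ is generated by the transitions and mini-batches with index less than $t$, so it determines $V_t$ and $S_t$. We write $X_k=\|V_k-V^\pi\|$.

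### A.2 Technical lemmas

**Lemma A.1 (classical).**

1) *(Chebyshev.) If a real polynomial $f$ of degree at most $j$ satisfies $|f|\le1$ on $[0,u]$, where $0<u\le1$, then $|f(1)|\le(4/u)^j$.*

2) *(Borel–Carathéodory.) If $F$ is analytic on a neighborhood of $\{|z|\le R\}$, $F(0)=0$, and $\operatorname{Re}F\le M$ on this disc, then $|F'(0)|\le2M/R$.*

**Lemma A.2.** *For every $q>0$, $\|\hat\nu_k-\nu^\pi\|_{L^q}\le C(L^{-1/2}+N^{-1/2})$.*

*Proof.* Conditionally on the trajectory, Hoeffding's inequality bounds $\hat\nu_k-\nu_k$ in $L^q$ by $CL^{-1/2}$. The chain $(O_t)$ is finite and irreducible. By its Poisson equation, each coordinate of $N(\nu_k-\nu^\pi)$ is a sum of $N$ bounded martingale differences and a bounded remainder. Azuma's inequality gives the bound $CN^{-1/2}$ for $\nu_k-\nu^\pi$. ∎

**Lemma A.3.** *Let $G$ be a real square matrix and $0<\omega<\rho(G)$. Let $\Pi$ be the spectral projection for the eigenvalues of modulus $\rho(G)$. For each $\kappa>0$ there are $\theta,c>0$ such that*

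$$\|G_j\cdots G_1x\|\ge c\,\omega^j\|x\|$$

*whenever $\|\Pi x\|\ge\kappa\|x\|$ and $\|G_i-G\|\le\theta$ for all $i$.*

*Proof.* Choose $\omega<\omega_-<\omega_+<\rho(G)$ with $\omega_-$ above the moduli of the remaining eigenvalues. Write $x_+=\Pi x$ and $x_-=x-x_+$. There is a norm $|\cdot|$ with

$$|x|=|x_+|+|x_-|,\qquad |Gx_+|\ge\omega_+|x_+|,\qquad |Gx_-|\le\omega_-|x_-|.$$

The vectors in the statement lie in a cone $|x_-|\le M|x_+|$ for some $M>0$. If $x$ is in this cone and $|G'-G|\le\theta'$, then

$$|(G'x)_+|\ge(\omega_+-\theta'(1+M))|x_+|,\qquad|(G'x)_-|\le(\omega_-M+\theta'(1+M))|x_+|.$$

For small $\theta'$, the cone is therefore invariant, and $|x_+|$ grows by a factor of at least $\omega$ at each step. Equivalence of norms finishes the proof. ∎

**Lemma A.4.**

1) *For all $V$, $\max_{o,o'}\|\delta(o,V)-\delta(o',V)\|\ge c(1+\|V-V^\pi\|)$.*

2) *The only subspaces invariant under every $H(o)$ are $\{0\}$ and $\mathbb R^n$.*

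*Proof.* 1) Suppose that the vectors $t\delta(o,V^\pi)-H(o)v$ coincide for all $o$. Each is a multiple of the corresponding $e_s$, and $n\ge2$, so they all vanish. Averaging over $\nu^\pi$ gives $H_{\nu^\pi}v=0$, so $v=0$. Assumption 2.1 then gives $t=0$. The largest pairwise distance between these vectors is thus a norm of $(t,v)$. Take $(t,v)=(1,V-V^\pi)$.

2) Let $y\ne0$ belong to an invariant subspace $U$, and let $s$ maximize $|y(s)|$. For any $o=(s,a,s')$, the vector $H(o)y=(y(s)-\gamma y(s'))e_s$ is nonzero, so $e_s\in U$. If $e_{x'}\in U$ and $o=(x,a,x')$ with $x\ne x'$, then $H(o)e_{x'}=-\gamma e_x\in U$. By irreducibility, $U$ contains every basis vector. ∎

For a word $w=(o_1,\dots,o_\ell)$, let $T_wV$ be the result of applying the maps $V\mapsto V+\alpha\delta(o_i,V)$ in order.

**Lemma A.5.** *For each nonzero matrix $\Pi$ there are $\kappa,c>0$ with the following property. For every $V$, there are words $w,w'$ of the same length $\ell\le n$ such that $x=T_wV-T_{w'}V$ satisfies*

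$$\|x\|\ge c(1+\|V-V^\pi\|),\qquad\|\Pi x\|\ge\kappa\|x\|.$$

*Proof.* Let $G_u$ be the linear part of $T_u$. For $y\ne0$, the spaces $\operatorname{span}\{G_uy:|u|\le i\}$ increase strictly with $i$ until they are invariant. By Lemma A.4, they equal $\mathbb R^n$ at $i=n-1$. Hence $\max_{|u|\le n-1}\|\Pi G_uy\|$ is a norm of $y$, and it is at least $c\|y\|$.

Take $o,o'$ attaining the maximum in Lemma A.4, and put $y=\alpha(\delta(o,V)-\delta(o',V))$. Choose $u$ with $|u|\le n-1$ and $\|\Pi G_uy\|\ge c\|y\|$. Set $w=(o,u)$ and $w'=(o',u)$. Then $x=G_uy$, so $\|\Pi x\|\ge c\|y\|$ and $\|x\|\le C\|y\|$. Both claims follow. ∎

### A.3 Proof of Lemma 3.1

The quantity $\rho(A_\nu)$ is the maximum of $|1-\alpha z|$ over the eigenvalues $z$ of $H_\nu$. Hence $\lambda_p$ is convex in $\alpha$, with $\lambda_p(0)=1$ and $\lambda_p\ge\rho(A)\to\infty$ as $\alpha\to\infty$.

If $\alpha\max_s\nu(s)\le1$, then $A_\nu$ is nonnegative with row sums $1-\alpha(1-\gamma)\nu(s)$. This gives $\alpha_0\ge1/\mu_{\max}$. At $\alpha=1$, it gives $\rho(A_\nu)\le1$ for all $\nu$, and $\rho(A)<1$. Since $J>0$ on $\mathcal D_b\setminus\{\nu^\pi\}$ and the maximum in (3) is attained, $\lambda_p(1)<1$. Convexity now yields $\alpha_p\in(1,\alpha_0]$.

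Finally, $\lambda_p$ is nondecreasing in $p$. As $p\downarrow0$, the factor $e^{-J/p}$ tends to zero uniformly outside any neighborhood of $\nu^\pi$ in $\mathcal D_b$. Thus $\lambda_p\to\rho(A)$ and $\alpha_p\to\alpha_0$. ∎

### A.4 Proof of Lemma 3.2

Put $\epsilon=(\lambda-\lambda_p)/4$ and $f(\nu)=\rho(A_\nu)+3\epsilon$.

**Step 1: freezing the buffer.** The continuous functions $\nu\mapsto\|A_\nu^{2^i}\|^{2^{-i}}$ decrease to the continuous function $\rho(A_\nu)$. By Dini's theorem, there is $m$ such that $\|A_\nu^m\|\le(\rho(A_\nu)+\epsilon)^m$ on $\mathcal D$.

Condition on the trajectory. The mini-batches are then independent, and $\|\nu_{t+1}-\nu_t\|_1\le2/N$. By telescoping and Hoeffding's inequality, the conditional $L^{\max\{p,1\}}$ norm of $\Phi_{i,i+m}-A_{\nu_i}^m$ is at most $C(N^{-1}+L^{-1/2})$. For large $N$ and $L$, the conditional $L^p$ norm of $\Phi_{i,i+m}$ is therefore at most

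$$(\rho(A_{\nu_i})+\epsilon)^m+\epsilon^m\le(\rho(A_{\nu_i})+2\epsilon)^m\le\prod_{t=i}^{i+m-1}f(\nu_t).$$

The last inequality uses the uniform continuity of $\nu\mapsto\rho(A_\nu)$. Multiply over consecutive blocks of length $m$. Fewer than $m$ factors remain, and they contribute a constant because $f\ge3\epsilon$. Hence

$$\mathbb E\|\Phi_{j,k}\|^p\le C\,\mathbb E\prod_{t=j}^{k-1}f(\nu_t)^p.$$

**Step 2: separating the buffers.** Let $Z_N=\max_s\mathbb E_s[f(\bar\nu)^{pN}]$, where $\bar\nu$ is the empirical distribution of the first $N$ transitions. Buffers whose indices agree modulo $N$ are disjoint. Hölder's inequality and the Markov property give

$$\mathbb E\prod_{t=j}^{k-1}f(\nu_t)^p\le\prod_{i=0}^{N-1}\Big(\mathbb E\prod_{\substack{j\le t<k\\ t\equiv i\ (\mathrm{mod}\ N)}}f(\nu_t)^{pN}\Big)^{1/N}\le Z_N^{(k-j)/N}.$$

**Step 3: counting types.** A path $(o_1,\dots,o_N)$ with empirical distribution $\nu$ has probability $e^{-NJ(\nu)}\prod_iQ(o_i)$, where $Q(o)=\nu(o)/\nu(s)$. These products sum to at most one over paths with a given start. Thus $\mathbb P_s(\bar\nu=\nu)\le e^{-NJ(\nu)}$.

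There are at most $(N+1)^{|\mathcal O|}$ possible values of $\bar\nu$, and each satisfies the balance equations up to $1/N$. Compactness and continuity give

$$\limsup_{N\to\infty}Z_N^{1/(pN)}\le\max_{\nu\in\mathcal D_b}f(\nu)e^{-J(\nu)/p}\le\lambda_p+3\epsilon<\lambda.$$

Combining the three steps proves the lemma. ∎

### A.5 Proof of Theorem 3.3

**Part 1.** We have $\rho(A)\le\lambda_p<1$. Put

$$v_k=V^\pi+A^k(V_0-V^\pi),\qquad \xi_k(V)=\sum_o(\hat\nu_k(o)-\nu^\pi(o))\delta(o,V).$$

By (2), $V_{k+1}-v_{k+1}=A_{\hat\nu_k}(V_k-v_k)+\alpha\xi_k(v_k)$. Therefore

$$V_k-v_k=\alpha\sum_{j<k}\Phi_{j+1,k}\,\xi_j(v_j).$$

Since $J$ is bounded, $\lambda_p$ is continuous in $p$. Choose $p'>p$ and $\lambda$ with $\lambda_{p'}<\lambda<1$, and define $q$ by $1/p=1/p'+1/q$. Hölder's inequality and Lemmas 3.2 and A.2 yield

$$\|\Phi_{j+1,k}\,\xi_j(v_j)\|_{L^p}\le C\lambda^{k-j-1}(1+X_0)(L^{-1/2}+N^{-1/2}).\tag{5}$$

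Sum over $j$, using Minkowski's inequality if $p\ge1$ and the subadditivity of $t^p$ otherwise.

**Part 2.** Mix a maximizer of (3) with a small multiple of $\nu^\pi$. This gives $\nu\in\mathcal D_b$ with $\nu_{\min}:=\min_o\nu(o)>0$, together with $\omega\in(1,\rho(A_\nu))$ and $\epsilon>0$, such that

$$\omega\,e^{-(J(\nu)+\epsilon)/p}\ge\lambda.$$

Let $\Pi$ be the projection of Lemma A.3 for $G=A_\nu$, and take $\kappa$ from Lemma A.5. Choose $\theta\in(0,\nu_{\min}/2]$ so small that Lemma A.3 applies to all matrices $A_{\nu'}$ with $\|\nu'-\nu\|_1\le\theta$.

*Step 1: keeping the buffer near $\nu$.* Divide $O_0,O_1,\dots$ into blocks of length $m$. Call a block *good* if its empirical distribution is within $\theta/2$ of $\nu$ in $\ell_1$.

The kernel $Q(o)=\nu(o)/\nu(s)$ is irreducible, and its stationary transition law is $\nu$. By the ergodic theorem, for large $m$ and any starting state, the following event has $Q$-probability at least $1/2$: the block is good, and its log-likelihood ratio $\sum_i\log(Q(o_i)/K(o_i))$ is at most $m(J(\nu)+\epsilon/2)$. Changing measure, we can fix $m$ such that each block is good with conditional probability at least $e^{-m(J(\nu)+\epsilon)}$, given the past.

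Let $N\ge N_0:=\max\{8m/\theta,\,m+n\}$. A buffer lying inside a run of good blocks has at most $2m$ transitions outside complete blocks. It therefore satisfies

$$\|\nu_k-\nu\|_1\le\theta/2+4m/N\le\theta.$$

Put $N'=m\lceil N/m\rceil$. For a multiple $t\ge N'$ of $m$, define two events:

- $E_t$: the $N'/m$ blocks just before time $t$ are good.
- $G_{t,j}$: the $\lceil j/m\rceil$ blocks starting at time $t$ are good.

If $m$ divides $j$, then $E_t\cap G_{t,j}\subseteq E_{t+j}$. For every multiple $t\ge0$ of $m$,

$$\mathbb P(E_{t+N'}\mid\mathcal F_t)\ge e^{-N'(J(\nu)+\epsilon)}.\tag{6}$$

*Step 2: growth.* We claim that on $E_t$, for all $j\ge n$,

$$\mathbb E[X_{t+j}^p1_{G_{t,j}}\mid\mathcal F_t]\ge e^{-CL}\lambda^{pj}(1+X_t)^p.\tag{7}$$

Condition on $\mathcal F_t$ and on a trajectory in $E_t\cap G_{t,j}$. The buffers at steps $t,\dots,t+j-1$ are within $\theta$ of $\nu$. In particular, each contains every transition with frequency at least $\nu_{\min}/2$.

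Take $w,w',\ell,x$ from Lemma A.5 with $V=V_t$. Let $W$ be the event that, for each $i\le\ell$, the mini-batch at step $t+i-1$ consists of $L$ copies of the $i$-th letter of $w$. Define $W'$ in the same way from $w'$. Both events have conditional probability at least $(\nu_{\min}/2)^{nL}$.

The later mini-batches are conditionally independent, and (2) is affine. So the conditional means of $V_{t+j}$ given $W$ and given $W'$ differ by

$$A_{\nu_{t+j-1}}\cdots A_{\nu_{t+\ell}}\,x.$$

By Lemmas A.3 and A.5, this vector has norm at least $c\,\omega^{j-n}(1+X_t)$. One of the two means is at least half that far from $V^\pi$. By Jensen's inequality, the conditional expectation of $X_{t+j}^p$ is at least

$$(\nu_{\min}/2)^{nL}\big(c\,\omega^{j-n}(1+X_t)/2\big)^p.$$

Multiplying by $\mathbb P(G_{t,j}\mid\mathcal F_t)\ge e^{-(j+m)(J(\nu)+\epsilon)}$ proves (7).

*Step 3: conclusion.* If $k\ge2N$, then $k-N'\ge n$. Apply (6) with $t=0$, and then (7) with $t=N'$ and $j=k-N'$. This gives $\mathbb EX_k^p\ge e^{-C(N+L)}\lambda^{pk}$.

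**Part 3.** The vector $\mathbb E[V_{k+1}\mid\mathcal F_k,O_k]$ equals $\frac\alpha N\delta(O_k,V_k)$ plus an $\mathcal F_k$-measurable term. Hence

$$\|X_{k+1}\|_{L^2}\ge\frac\alpha N\big\|\delta(O_k,V_k)-\mathbb E[\delta(O_k,V_k)\mid\mathcal F_k]\big\|_{L^2}.$$

Write $\delta(O_k,V_k)=\delta(O_k,V^\pi)-H(O_k)(V_k-V^\pi)$. The first term is conditionally centered by the Bellman equation, and $\|H(o)\|\le2$. Since centering contracts $L^2$,

$$\|X_{k+1}\|_{L^2}\ge\frac\alpha N\big(\|\delta(O_k,V^\pi)\|_{L^2}-2\|X_k\|_{L^2}\big).$$

As $\|\delta(O_k,V^\pi)\|_{L^2}\to\sigma$, we obtain $(1+2\alpha/N)\limsup_k\|X_k\|_{L^2}\ge\alpha\sigma/N$. ∎

### A.6 Proof of Theorem 3.4

**Part 1.** Every initial distribution is absolutely continuous with respect to $\mu$, so it suffices to treat a stationary trajectory. Extend the trajectory and the independent sampling positions to all integer times. By (5) with $p=1$ and $V_0=V^\pi$, the series

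$$\Xi_k=\alpha\sum_{j=-\infty}^{k-1}\Phi_{j+1,k}\,\xi_j(V^\pi)$$

converges in $L^1$, with $\mathbb E\|\Xi_k\|\le C(L^{-1/2}+N^{-1/2})$. The sequence $(\Xi_k)$ is stationary and ergodic, and it obeys the same recursion as $V_k-V^\pi$. Thus

$$V_k-V^\pi-\Xi_k=\Phi_{0,k}(V_0-V^\pi-\Xi_0).$$

This tends to zero almost surely, because $\sum_k\mathbb E\|\Phi_{0,k}\|<\infty$. Birkhoff's theorem gives $\bar V_T\to V^\pi+\mathbb E\,\Xi_0$.

**Part 2.** Use the construction of Appendix A.5 with $p=1$, and fix $N\ge N_0$ and $L$. Choose a multiple $j\ge n$ of $m$ such that the factor $e^{-CL}\lambda^j$ in (7) is at least $4$. By (2), there is a deterministic $\Gamma>1$ with $1+X_{k+j}\le\Gamma(1+X_k)$ for all $k$. Choose $\beta\in(0,1)$ with $\Gamma^{1-\beta}\le2$.

Condition on $\mathcal F_t$, suppose that $E_t$ holds, and put $Y_i=(1+X_{t+ij})1_{G_{t,ij}}$. Then $Y_0\ge1$ and $Y_{i+1}\le\Gamma Y_i$. By (7), $\mathbb E[Y_{i+1}\mid\mathcal F_{t+ij}]\ge4Y_i$. When $Y_i>0$, we also have $Y_{i+1}^\beta\ge Y_{i+1}(\Gamma Y_i)^{\beta-1}$. It follows that $2^{-i}Y_i^\beta$ is a submartingale.

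Let $R>1$ and $i_R=\lceil\log_2(2R)\rceil$, and let $\tau$ be the first $i$ with $Y_i\ge R$. Either $\tau=0$, or optional stopping at $\min\{\tau,i_R\}$ gives

$$1\le(\Gamma R)^\beta\,\mathbb P(\tau\le i_R\mid\mathcal F_t)+2^{-i_R}R^\beta.$$

In both cases, $\mathbb P(\tau\le i_R\mid\mathcal F_t)\ge\frac12(\Gamma R)^{-\beta}$.

Combine this with (6). From any nonnegative multiple of $m$, and given any past, $1+X_k$ reaches $R$ within $N'+ji_R$ steps with probability at least $c'R^{-\beta}$. Here $c'>0$ may depend on $N$ and $L$, but not on $R$.

Choose $\kappa>0$ with $(1+\kappa)\beta<1$, and set $R=T^{1+\kappa}$. The interval $[T,2T]$ contains $\Omega(T/\log T)$ successive attempts. The probability that all of them fail is at most

$$\exp\big(-\Omega(T^{1-(1+\kappa)\beta}/\log T)\big),$$

which is summable in $T$. By the Borel–Cantelli lemma, almost surely $\max_{T\le k\le2T}(1+X_k)\ge T^{1+\kappa}$ for all large $T$. By (4), this rules out $\|\bar V_T-V^\pi\|=o(T^\kappa)$. ∎

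### A.7 Proof of Theorem 3.5

Frequent returns to a state produce a large diagonal entry of $H_\nu$. For the upper bound we need a large eigenvalue, with no loss depending on $n$, at bounded entropy. The first lemma below supplies the eigenvalue, and the second reduces the entropy.

**Lemma A.6.** *Let $W$ be a real square matrix with $\sum_{y\ne x}|W_{xy}|\le W_{xx}$ for all $x$. Suppose that $W_{xx}=1$ on a nonempty set $U$, and $W_{xx}\le1/24$ on its complement $U'$. Then $\rho(W)\ge1/6$.*

*Proof.* For $|z|\le6$, we have $\|zW_{U'U'}\|_\infty\le1/2$. By the Schur complement formula,

$$f(z):=\frac{\det(I-zW)}{\det(I-zW_{U'U'})}=\det\big(I-zW_{UU}-z^2W_{UU'}(I-zW_{U'U'})^{-1}W_{U'U}\big).$$

The terms involving $U'$ are omitted if $U'$ is empty. The last matrix has $\infty$-norm at most $1+12+36\cdot2/24=16$, so $|f|\le16^{|U|}$ on the disc. Also $f(0)=1$ and $f'(0)=-\operatorname{tr}W_{UU}=-|U|$.

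If $\rho(W)<1/6$, then $f$ has no zero in the closed disc. Lemma A.1 applied to $\log f$ gives $|U|\le2|U|(\log16)/6<|U|$, a contradiction. ∎

**Lemma A.7.** *For every $\nu\in\mathcal D_b$, we have $\alpha_1\,\rho(H_\nu)\le15\max\{1,J(\nu)\}$.*

*Proof.* Put $u=1/\max\{1,J(\nu)\}$ and $\nu^{(t)}=(1-t)\nu^\pi+t\nu$. For $t\in[0,u]$, convexity gives $J(\nu^{(t)})\le1$. Since $\lambda_1(\alpha_1)=1$, we have $\rho(I-\alpha_1H_{\nu^{(t)}})\le e$, and hence

$$\rho(H_{\nu^{(t)}})\le R:=(1+e)/\alpha_1.$$

The polynomial $t\mapsto\operatorname{tr}(H_{\nu^{(t)}}^j)$ has degree at most $j$ and is bounded by $nR^j$ on $[0,u]$. By Lemma A.1, $|\operatorname{tr}(H_\nu^j)|\le n(4R/u)^j$.

If $z_i$ are the eigenvalues of $H_\nu$, then $\sum_j\operatorname{tr}(H_\nu^j)z^j=\sum_i(1-zz_i)^{-1}$ has radius of convergence $1/\rho(H_\nu)$. Therefore $\rho(H_\nu)\le4R/u$. Finally, $4(1+e)<15$. ∎

We now prove the theorem. The inequality $\alpha_2\le\alpha_1$ is part of Lemma 3.1.

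**Step 1: $\alpha_2>g/4$.** Fix $\nu\in\mathcal D_b$ and a state $s$, and write $J=J(\nu)$. Let $a_s$ be the mass that $\nu$ gives to transitions from $s$ to other states. Let $b_s$ be the mass of the self-loops at $s$. The diagonal entry of $H_\nu$ at $s$ is $h_s=a_s+(1-\gamma)b_s$. The other entries of that row have absolute sum $\gamma a_s\le h_s$.

Set $u(s)=1$ and $u(x)=\mathbb E_x[e^{-\tau_s}]$ for $x\ne s$. Conditioning on the first step gives

$$\sum_yP(x,y)u(y)=e\,u(x)\quad(x\ne s),\qquad\sum_{y\ne s}P(s,y)u(y)\le e^{1-g_{\rm ret}}.$$

Apply (1) to

$$\psi(x,a,y)=\log u(y)-\log u(x)+g_{\rm ret}1\{x=s\ne y\}.$$

The logarithms cancel on the left because $\nu$ is balanced. We obtain $g_{\rm ret}a_s\le J+\log(1+e)$.

If $P(s,s)>0$, apply (1) to $\psi=(1-\log P(s,s))1\{x=y=s\}$. This gives $g_{\rm loop}(1-\gamma)b_s\le J+\log(1+e)$. If $P(s,s)=0$, then $b_s=0$. In both cases, $h_s\le(2J+3)/g$.

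For $\alpha=g/4$, it follows that

$$\rho(A_\nu)\le\max_s\big(|1-\alpha h_s|+\alpha h_s\big)\le\max\{1,\,J+\tfrac12\}.$$

This is less than $e^{J/2}$ when $J>0$, since $e^{J/2}-J\ge2-2\log2>1/2$. When $\nu=\nu^\pi$, we have $\alpha h_s\le3/4$. Then $A$ is nonnegative and $\|A\|_\infty=1-\alpha(1-\gamma)\mu_{\min}<1$. Hence $\lambda_2(g/4)<1$.

**Step 2: $\alpha_1\le15g_{\rm loop}$.** If $P(s,s)>0$, let $\nu(s,a,s)=K(s,a,s)/P(s,s)$. This distribution is balanced, with $J(\nu)=-\log P(s,s)$ and $\rho(H_\nu)=1-\gamma$. Apply Lemma A.7.

**Step 3: short simple cycles.** Write $\bar g=g_{\rm ret}\ge2$, and let $s$ attain the minimum that defines it. Let $\mathcal C$ be the set of simple cycles $\zeta$ from $s$ to $s$ of length $|\zeta|\ge2$. Let $P(\zeta)$ be the product of the transition probabilities along $\zeta$. These cycles are distinct first-return paths, so $P(\mathcal C)\le1$.

By loop erasure, every first-return path of length at least two is a cycle in $\mathcal C$ with a closed walk, possibly empty, inserted at each vertex other than $s$. Weight each path by its probability times $e^{-\text{length}}$. The closed walks at any one vertex have total weight at most $(1-e^{-1})^{-1}$. Hence

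$$e^{-\bar g}\le\sum_{\zeta\in\mathcal C}P(\zeta)(e-1)^{-|\zeta|}\le\sum_{\zeta\in\mathcal C}P(\zeta)e^{-|\zeta|/2}.$$

Let $\mathcal C_0=\{\zeta\in\mathcal C:|\zeta|\le3\bar g\}$. The last sum is at most $e^{-1}P(\mathcal C_0)+e^{-3\bar g/2}$, and $e^{-3\bar g/2}\le e^{-1}e^{-\bar g}$. Therefore $P(\mathcal C_0)\ge e^{-\bar g}$.

**Step 4: extracting a kernel.** For a set $U\ni s$, let $\mathcal C_U$ consist of the cycles in $\mathcal C_0$ that visit every state of $U$. Choose $U$ to maximize $24^{|U|}P(\mathcal C_U)$. Then $\mathcal C_U$ is nonempty, so $|U|\le3\bar g$. Comparison with $\{s\}$ gives

$$\log\frac1{P(\mathcal C_U)}\le(1+3\log24)\,\bar g\le11\bar g.$$

Draw $\zeta\in\mathcal C_U$ with probability $P(\zeta)/P(\mathcal C_U)$. It visits every state of $U$. By the maximality of $U$, it visits any other given state with probability at most $1/24$.

Let $\bar\ell=\mathbb E|\zeta|\le3\bar g$, and define

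$$\nu(x,a,y)=\frac{\mathbb P(\zeta\text{ uses the edge }(x,y))}{\bar\ell}\cdot\frac{K(x,a,y)}{P(x,y)}.$$

This distribution is balanced and has no self-loops. The matrix $\bar\ell H_\nu$ has diagonal entries $\mathbb P(x\in\zeta)$ and satisfies the hypotheses of Lemma A.6. Hence $\rho(H_\nu)\ge1/(6\bar\ell)$.

It remains to bound the entropy. On the visited states, put $Q(x,y)=\sum_a\nu(x,a,y)/\nu(x)$. As for $P$, we have $Q(\mathcal C_U)\le1$. Jensen's inequality gives

$$\bar\ell\,J(\nu)=\mathbb E\log\frac{Q(\zeta)}{P(\zeta)}\le\log\frac{Q(\mathcal C_U)}{P(\mathcal C_U)}\le11\bar g.$$

Lemma A.7 now yields $\alpha_1\le90\max\{\bar\ell,\ \bar\ell J(\nu)\}\le990\,g_{\rm ret}$. Together with Step 2, this proves $\alpha_1\le1000g$. ∎

### A.8 Proof of Corollary 3.6

Let $t=4t^{\rm mix}$. Every row of $P^t$ is within total variation distance $1/16$ of $\mu$ (Levin and Peres, 2017, Section 4.5). Hence, for each $x$, the set $\{y:P^t(x,y)<\mu(y)/2\}$ has $\mu$-measure at most $1/8$.

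Draw $x$ and $y$ independently from $\mu$. They coincide with probability at most $1/2$. Since $1/8+1/8+1/2<1$, some pair $x\ne y$ satisfies $P^t(x,y)P^t(y,x)\ge\mu_{\min}^2/4$.

A path with $S_0=x$, $S_t=y$ and $S_{2t}=x$ first leaves $x$ at one of $t$ possible times, and then returns within $2t$ steps. A union bound gives $\mu_{\min}^2/4\le t\,\mathbb P_x(2\le\tau_x\le2t)$. Therefore

$$g_{\rm ret}\le2t+\log(4t/\mu_{\min}^2)\le11t^{\rm mix}+2\log(1/\mu_{\min}).\qquad∎$$

### A.9 Proof of Theorem 3.7

The trajectory alternates between $x$ and $y$ from time $-N$ to time $2j$ with probability at least $c_Nq^j$, where $c_N>0$ does not depend on $j$. On this event, $A_{\nu_k}$ acts as the identity outside the coordinates $x,y$. On these two coordinates it alternates between $G$ and $RGR$, where

$$G=\begin{pmatrix}1-a&\gamma a\\ \gamma b&1-b\end{pmatrix},\quad R=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad a=\frac{\alpha\lceil N/2\rceil}N,\quad b=\frac{\alpha\lfloor N/2\rfloor}N.$$

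The corresponding block of the conditional mean of $\Phi_{0,2j}$ is $(RG)^{2j}$ or $(GR)^{2j}$. By Jensen's inequality,

$$\mathbb E\|\Phi_{0,2j}\|^2\ge c_N\big(q\,\rho(RG)^4\big)^j.$$

If $N=1$, then $|\det RG|=\alpha-1$, so $\rho(RG)^4\ge(\alpha-1)^2$. If $N\ge2$, then $a,b\ge\alpha/3>1$. Conjugating $RG$ by $\operatorname{diag}(1,-1)$ gives a nonnegative matrix with off-diagonal entries $b-1$ and $a-1$, so $\rho(RG)\ge\alpha/3-1$. In both cases $q\,\rho(RG)^4>1$, and $\mathbb E\|\Phi_{0,2j}\|^2\to\infty$.

The iterate $V_k$ is an affine function of $V_0$ with linear part $\Phi_{0,k}$. The set of $V_0$ with bounded mean squared error is therefore empty or a proper affine subspace. ∎

### A.10 Proof of Corollary 3.8

Put $u=4/(\alpha(1-\gamma))>4$ and $\beta=1/(u\log u)$. Take one state and three actions with rewards $1,-1,0$. Let their behavior probabilities be $\beta/2,\beta/2,1-\beta$, and their target probabilities be $1/2,1/2,0$. The weighted increments are

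$$\frac{1-(1-\gamma)V}\beta,\qquad\frac{-1-(1-\gamma)V}\beta,\qquad0.$$

Thus $V^\pi=0$ and $A=1-\alpha(1-\gamma)$.

The proofs of the second parts of Theorems 3.3 and 3.4 use only three properties of $\delta$: it is affine in $V$, it satisfies Lemma A.4, and $\lambda_p(\alpha)>1$. Here $K$ is the behavior kernel, and the first two properties are immediate in this scalar example.

For the third, take $\nu=(u\beta/2,\ u\beta/2,\ 1-u\beta)$, which is balanced because there is only one state. Then $A_\nu=-3$ and $J(\nu)\le u\beta\log u=1$. Hence $\lambda_2(\alpha)\ge\lambda_1(\alpha)\ge3/e>1$. ∎
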